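# When is projection necessary in inductive matrix completion? Sharp thresholds for vanilla gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive matrix completion (IMC) estimates a low-rank matrix whose row and column spaces lie in known feature subspaces of effective dimension $d$. Gradient descent from spectral initialization solves it with $O(d\log n)$ observed entries if every iterate is projected onto an incoherence constraint. Yang and Ma (2026) asked whether the projection can be dropped, as it can in ordinary matrix completion. We show that it cannot, and we determine the cost of dropping it.

For bounded rank, condition number and incoherence, unprojected gradient descent with a constant step size has worst-case noiseless sample complexity $d^{4/3}$, up to one logarithmic factor. It converges linearly above this threshold and can diverge below it. We also find the matching threshold at every noise level. Under heteroskedastic noise the obstruction lies in the loss itself: with nearly $d^2$ entries, every stationary point can have relative error at least $0.9$ while the projected method is consistent.

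We trace these failures to the Lebesgue constant $\Lambda$ of the features. With $\Lambda d\,\mathrm{polylog}\,n$ entries, the unprojected iterates stay incoherent and obey entrywise error bounds. The factor $\Lambda$ is necessary for incoherence.

## 1 Introduction

Inductive matrix completion asks for a rank-$r$ matrix $L^\star\in\mathbb R^{n_1\times n_2}$, given a random subset $\Omega$ of its noisy entries and feature matrices $X\in\mathbb R^{n_1\times a_1}$, $Y\in\mathbb R^{n_2\times a_2}$:
$$M=\mathcal P_\Omega(L^\star+E),\qquad L^\star=XZ^\star Y^\top. \tag{1}$$
Let $m$ be the expected number of observed entries and $n=n_1\vee n_2$. Let $d$ be the effective feature dimension, which is of order $a_1\vee a_2$ for incoherent features.

Yang and Ma (2026) prove that $m\gtrsim d\log n$ entries suffice for gradient descent on a factorization $Z=AB^\top$, provided each iterate is projected onto a set of incoherent factors. This projection is a quadratically constrained program, and it requires knowing the incoherence of $L^\star$. They omit it in their experiments and ask whether their guarantee survives without it.

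There is good reason to expect so. In ordinary matrix completion, phase retrieval and blind deconvolution, gradient descent keeps its own iterates incoherent at nearly optimal sample sizes (Ma et al., 2020). This is known as *implicit regularization*. For general features, however, the only route we know to an unprojected guarantee is a restricted isometry property, which takes $m\gtrsim d^2\log n$ entries (Zilber and Nadler, 2022). This leaves a wide gap:

> *How many entries does gradient descent need when nothing enforces incoherence?*

Ordinary matrix completion is the case $X=I$, $Y=I$, so any loss must come from the features:

> *Which property of the features makes the iterates stay incoherent by themselves?*

We answer both questions.

### 1.1 Our Contributions

In this summary we treat the rank, the condition number and the incoherence of $L^\star$ as constants. The parameter $\tau\ge1$ measures the noise relative to a typical entry, with $\tau=1$ for noiseless data.

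**A sharp threshold for vanilla gradient descent.** Theorem 1 proves linear convergence, for all features, once
$$m\gtrsim\big(\tau^2d\vee(\tau d)^{4/3}\big)\log n .$$
The first term is what the projected method needs. Theorem 2 shows that the second is unavoidable for every fixed step size in our range: below it, the iterates tend to infinity on an explicit rank-one instance. The question of Yang and Ma therefore has a negative answer, even without noise.

**A statistical separation.** Theorem 3 gives noisy instances on which the unconstrained loss has no stationary point near $L^\star$, although the projected method is consistent. Such instances exist up to $m=d^2/\mathrm{polylog}\,d$. This conclusion involves no initialization and no step size.

**Implicit regularization and the Lebesgue constant.** Let $\Lambda$ be the larger $\ell_\infty\to\ell_\infty$ norm of $XX^\top$ and $YY^\top$. Theorem 4 shows that the projection is never active once $m\gtrsim\tau^2\Lambda d\,\mathrm{polylog}\,n$. This is nearly linear in $d$ for cluster indicators and Fourier features. Proposition 1 shows that incoherence can fail when $m\ll\Lambda d$.

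Since $\Lambda\le\sqrt d$, the noiseless worst case has three regimes, up to logarithms.

| Observed entries | Vanilla gradient descent, constant step size |
|---|---|
| $d\ll m\ll d^{4/3}$ | can diverge |
| $d^{4/3}\ll m\ll d^{3/2}$ | converges linearly, but incoherence can fail |
| $m\gg d^{3/2}$ | converges linearly and stays incoherent |

### 1.2 Related Work

**Matrix completion without side-information.** Ma et al. (2020) and Chen, Liu and Li (2020) establish implicit regularization by leaving out one row or column at a time. As Yang and Ma explain, features couple the rows and obstruct this argument. Cai, Lu and You (2026) prove a lower bound for spectral initialization that concerns the condition number. Our lower bounds hold at condition number one.

**Inductive matrix completion.** The model goes back to Xu et al. (2013) and Jain and Dhillon (2013). Zhang, Du and Gu (2018) show that unprojected steps converge within distance $O(1/d)$ of the truth. They reach that neighborhood using projection and fresh samples. Chen, Li and Ma (2022) control all local minima of a loss with a row-norm penalty when $m\gtrsim n\log n$. The isometry of Zilber and Nadler (2022) transfers matrix sensing results, such as those of Tu et al. (2016), to IMC at quadratic sample size.

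**Bias and sup-norm analysis.** The bias behind our lower bounds is related to the incidental-parameter bias of Neyman and Scott (1948) and the diagonal bias of heteroskedastic PCA (Zhang, Cai and Wu, 2022). A $d^{3/2}$ barrier caused by second-order bias is familiar in regression (Mammen, 1989). Lebesgue constants govern sup-norm bounds in series estimation (Belloni et al., 2015). Our proof of Theorem 4 separates bias from fluctuation, as Koltchinskii and Lounici (2016) do for spectral projectors. It also resamples single observations, in the spirit of El Karoui (2018).

### 1.3 Organization

Section 2 states the model and the algorithm. Section 3 treats general features, and Section 4 treats features with a small Lebesgue constant. Section 5 lists open questions. The appendices contain all proofs.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm. The norms $\|\cdot\|_{\rm F}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ are the Frobenius norm, the largest absolute entry and the largest row norm. The letters $c,C$ denote positive absolute constants. The letter $K$ denotes a quantity of the form $C(\kappa\mu_0r)^C$, with $\kappa,\mu_0$ defined below. All three may change between lines, and $x\lesssim y$ means $x\le Ky$.

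## 2 Problem Setup

### 2.1 Model formulation

We use the model of Yang and Ma (2026), with independent noise.

**Assumption 1.**

(a) **(Side-information)** Model (1) holds, and $X,Y$ have orthonormal columns. The core has compact SVD $Z^\star=U^\star\Sigma^\star V^{\star\top}$ of rank $r$, extreme singular values $\sigma_{\max},\sigma_{\min}$, and condition number $\kappa=\sigma_{\max}/\sigma_{\min}$.

(b) **(Sampling)** Entries belong to $\Omega$ independently with probability $p$.

(c) **(Incoherence)** $\|XU^\star\|_{2,\infty}^2\le\mu_0r/n_1$ and $\|YV^\star\|_{2,\infty}^2\le\mu_0r/n_2$.

(d) **(Noise)** The entries of $E$ are independent, centered, independent of $\Omega$, and bounded by $\sigma$ in absolute value.

Gaussian noise is covered by symmetric truncation, with $\sigma$ equal to $C\sqrt{\log n}$ standard deviations. Define $\mu_1,\mu_2$ by $\|X\|_{2,\infty}^2=\mu_1a_1/n_1$ and $\|Y\|_{2,\infty}^2=\mu_2a_2/n_2$, and set
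$$d=\mu_1a_1\vee\mu_2a_2,\qquad m=n_1n_2p,\qquad \tau=1+\frac{\sigma\sqrt{n_1n_2}}{\sigma_{\max}},\qquad \varepsilon=\tau\sqrt{\frac{d\log n}{m}} .$$
Then $a_1\vee a_2\le d\le n$. The guarantee for projected gradient descent applies when $\varepsilon\le1/K$. It is stated in terms of $\gamma_E=p^{-1}\|X^\top\mathcal P_\Omega(E)Y\|$.

### 2.2 Main Algorithm: Vanilla Gradient Descent

Let $F$ be the vertical concatenation of $A\in\mathbb R^{a_1\times r}$ and $B\in\mathbb R^{a_2\times r}$. The loss is
$$f(F)=\frac1{2p}\big\|\mathcal P_\Omega(XAB^\top Y^\top-M)\big\|_{\rm F}^2+\frac1{16}\|A^\top A-B^\top B\|_{\rm F}^2 .$$

**Algorithm 1.**

1. Compute the top-$r$ SVD $U^0\Sigma^0V^{0\top}$ of $\widetilde Z=p^{-1}X^\top MY$. Set $A^0=U^0(\Sigma^0)^{1/2}$ and $B^0=V^0(\Sigma^0)^{1/2}$.
2. For $t\ge0$, set $F^{t+1}=F^t-\eta\nabla f(F^t)$.
3. Output $L^t=XA^tB^{t\top}Y^\top$.

This is the algorithm of Yang and Ma with the projection removed.

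## 3 General Side-Information

### 3.1 Main Results

**Theorem 1.** *Suppose Assumption 1 holds and, for a sufficiently large $K$,*
$$m\ge K\big(\tau^2d\vee(\tau d)^{4/3}\big)\log n. \tag{2}$$
*With probability $1-O(n^{-10})$, for every $0<\eta\le1/(4\sigma_{\max})$, the iterates of Algorithm 1 converge and satisfy*
$$\|L^t-L^\star\|_{\rm F}\le\rho^t\sigma_{\min}+6\kappa\sqrt r\,\gamma_E,\qquad\rho=1-\eta\sigma_{\min}/4. \tag{3}$$

For the lower bounds, let $a\ge3$ and let $n$ be any multiple of $4a$. An *$(n,a,\tau)$-instance* satisfies Assumption 1 with noise parameter $\tau$ and
$$n_1=n_2=n,\qquad a_1=a_2=a,\qquad r=\kappa=\sigma_{\max}=1,\qquad\mu_0,\mu_1,\mu_2\le3 .$$
In particular $a\le d\le3a$.

**Theorem 2.** *For every $\tau\ge1$ there is an $(n,a,\tau)$-instance with the following property. If $0<\eta\le1/4$ and*
$$C\tau^2a\log a\le m\le c\,\eta^C(\tau a)^{4/3},$$
*then with probability $1-O(a^{-1/2})$ the iterates of Algorithm 1 satisfy*
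$$\|F^t\|_{\rm F}\to\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\|L^t-L^\star\|_{\rm F}\ge c .$$

**Theorem 3.** *Let $\tau\ge3$ and*
$$C\tau^2a\log a\le m\le c\,\tau^{8/5}a^{6/5}.$$
*There is an $(n,a,\tau)$-instance on which, with probability $1-O(a^{-1/2})$, every stationary point of $f$ satisfies*
$$\|XAB^\top Y^\top-L^\star\|_{\rm F}\ge0.9\,\|L^\star\|_{\rm F}.$$

**Sample complexity.** For a fixed step size, Theorems 1 and 2 match in both $d$ and $\tau$, up to a factor $\log n$. With noiseless data and $m=a\,\mathrm{polylog}\,a$, Theorem 2 covers all step sizes between $a^{-c}$ and $1/4$.

**Estimation error.** The floor in (3) has the same dependence on the noise as the floor for the projected method. Above threshold (2), omitting the projection therefore does not change the statistical rate.

**Comparison with the projected method.** Let $n$ be polynomial in $a$, and put $\tau^2=m/(a\log^2a)$. Then $\varepsilon\to0$, so the spectral initializer and projected gradient descent are both consistent. Yet Theorem 3 applies whenever
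$$9a\log^2a\le m\le ca^2/\log^8a .$$
In this range every method that converges to a stationary point of $f$ fails, including exact minimization. The exponent $2$ is best possible: when $m\ge Kd^2\log n$, the first requirement in (2) implies the second.

### 3.2 Analysis

By rescaling, we assume $\sigma_{\max}=1$ in all proofs. Let $F^\star$ stack $A^\star=U^\star\Sigma^{\star1/2}$ and $B^\star=V^\star\Sigma^{\star1/2}$, and write $\Delta=F-F^\star$. For an entry $e=(i,j)$, set
$$x_i=\sqrt{n_1}\,X_{i\cdot}^\top,\qquad y_j=\sqrt{n_2}\,Y_{j\cdot}^\top,\qquad\xi_e=\sqrt{n_1n_2}\,E_{ij},\qquad\chi_e=\mathbb 1\{e\in\Omega\}.$$
Define the linear map $\phi_eF=(A^\top x_i,B^\top y_j)\in\mathbb R^{2r}$, and put $z_e^\star=\phi_eF^\star$. Then
$$\|\phi_e\|^2\le d,\qquad\frac1{n_1n_2}\sum_e\phi_e^*\phi_e=I,\qquad\|z_e^\star\|^2\le2\mu_0r. \tag{4}$$
We measure incoherence by $\|F\|_{\rm row}=\max_e\|\phi_eF\|$. It satisfies $\|F\|_{\rm F}\le\|F\|_{\rm row}\le\sqrt d\,\|F\|_{\rm F}$.

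The population loss is
$$\bar f(F)=\tfrac12\|AB^\top-Z^\star\|_{\rm F}^2+\tfrac1{16}\|A^\top A-B^\top B\|_{\rm F}^2 .$$
Let $H=\nabla^2\bar f(F^\star)$, and let $f_0$ be $\bar f$ with $Z^\star$ replaced by $\widetilde Z$. For $z=(z',z'')\in\mathbb R^{2r}$ put $\psi(z)=\langle z',z''\rangle$. Up to additive constants, both $g=f$ and $g=f_0$ have the form
$$g(F)=\bar f(F)+\frac1m\sum_eh_e(\phi_eF),\qquad h_e=\chi_e\ell_e-\mathbb E[\chi_e\ell_e], \tag{5}$$
where
$$\ell_e(z)=\begin{cases}\frac12\big(\psi(z)-\psi(z_e^\star)\big)^2-\xi_e\psi(z)&\text{for }f,\\[2pt]-\big(\psi(z_e^\star)+\xi_e\big)\psi(z)&\text{for }f_0.\end{cases}$$
On the unit ball around $z_e^\star$,
$$\|\nabla h_e\|+\|\nabla^2h_e\|\lesssim\tau(\chi_e+p). \tag{6}$$

For $q\ge\log n$, set $\varepsilon_q=\tau\sqrt{dq/m}$ and $\Gamma_q=1+d\sqrt{q/m}$. When $\varepsilon_q\le1/K$, Lemma 4 in Appendix F provides an event $\mathcal E_q$ of probability at least $1-\exp(-10q)$. The next two lemmas hold on this event.

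The first represents the spectral initializer as the endpoint of a gradient trajectory. Its proof is in Appendix D.

**Lemma 1.** *Run gradient descent on $f_0$ from $F^\star$ with step size $0<\eta\le1/4$. The iterates $\widetilde F^t$ converge to the spectral initializer times an orthogonal matrix. Denoting this limit by $F^0$, we have $\|\widetilde F^t-F^0\|_{\rm F}\lesssim\rho^t\varepsilon_q$ for all $t\ge0$.*

Right multiplication by an orthogonal matrix does not affect any $L^t$, so the upper-bound proofs use this $F^0$.

Theorem 1 covers iterates that are not incoherent, so we need a norm weaker than $\|\cdot\|_{\rm row}$. For $z,w\in\mathbb R^{2r}$ let $[z,w]=\|z'\|\|w''\|+\|w'\|\|z''\|$, and define
$$\|\Delta\|_\sharp=\|\Delta\|_{\rm F}+\sup_{\|G\|_{\rm F}\le1}\Big(\frac1m\sum_{e\in\Omega}[\phi_e\Delta,\phi_eG]^2\Big)^{1/2}.$$
The second lemma, proved in Appendix E, shows that this norm controls the Hessian.

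**Lemma 2.** *Every $\Delta$ satisfies $\|\Delta\|_\sharp\lesssim\|\Delta\|_{\rm row}\wedge\Gamma_q\|\Delta\|_{\rm F}$. Moreover,*
$$\|\nabla^2f(F^\star+\Delta)-H\|\lesssim\varepsilon_q+\|\Delta\|_\sharp\quad\text{if }\|\Delta\|_\sharp\le1,$$
$$\|\nabla^2f_0(F^\star+\Delta)-H\|\lesssim\varepsilon_q+\|\Delta\|_{\rm F}\quad\text{if }\|\Delta\|_{\rm F}\le1.$$

**Proof sketch of Theorem 1.** Each $\Delta^t$ splits into a part of row norm $O(\varepsilon)$ and a remainder of Frobenius norm $O(\varepsilon^2)$. By Lemma 2, the remainder is harmless when $\Gamma_{\log n}\,\varepsilon^2$ is small. This is condition (2). Appendix A gives the full proof.

**The hard instance.** Split the rows into two *bulk* groups $I_1,I_2$ of size $n/4$ and $a$ small groups $S_1,\dots,S_a$ of size $n/(2a)$. Split the columns into $a$ equal blocks. Define
$$(u_i,w_i)=\big(\tfrac85,\tfrac65\big)\text{ on }I_1,\qquad(u_i,w_i)=\big(\tfrac65,-\tfrac85\big)\text{ on }I_2,\qquad(u_i,w_i)=0\text{ elsewhere}.$$
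Averaged over all rows, $u$ and $w$ are orthonormal. However, $u^3w$ has average $c_0=336/625>0$.

For $\zeta\in(0,1)$, let $\sqrt n\,X$ have the $a$ columns
$$u,\qquad\sqrt\zeta\,w+\sqrt{2a(1-\zeta)}\,\mathbb 1_{S_1},\qquad\sqrt{2a}\,\mathbb 1_{S_l}\quad(3\le l\le a).$$
The last $a-2$ columns serve only to keep $\mu_1$ bounded. Let $Y$ consist of the normalized block indicators. With independent uniform signs $z_{ij}$ and $\varsigma=5(\tau-1)/8$, put
$$nL^\star_{ij}=u_i,\qquad nE_{ij}=\varsigma u_iz_{ij}.$$
This is an $(n,a,\tau)$-instance, with $\mu_0=64/25$, $\mu_1=2$ and $\mu_2=1$.

**Proof sketch of Theorems 2 and 3.** Take $\tau=1$ and $\zeta=1/2$. Because $c_0\ne0$, the initializer has a bias of order $a/m$ along the second feature. That feature is large on $S_1$, so the bias becomes a spike of height $a^{3/2}/m$. A column block with an observation in $S_1$ then has curvature of order $(a^{3/2}/m)^2\,a/m=a^4/m^3$. When this is large, the block overshoots, which in turn enlarges the spike.

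With noise, the same bias acts as a persistent force on the second coordinate. For small $\zeta$, the observations in $S_1$ cannot balance it anywhere near the truth. Appendix B gives both proofs.

## 4 Side-Information with a Small Lebesgue Constant

The hard instance works because projection onto $\mathrm{col}(X)$ turns the bounded vector $u^3$ into a spiky one. Limiting this amplification restores implicit regularization.

### 4.1 Setup

The *Lebesgue constant* of the features is
$$\Lambda=\max_i\sum_{i'}|(XX^\top)_{ii'}|\ \vee\ \max_j\sum_{j'}|(YY^\top)_{jj'}| .$$
It can be computed before any entry is observed, and $1\le\Lambda\le\sqrt d$. It equals $1$ for ordinary matrix completion and for indicators of disjoint clusters. For the $a$ lowest Fourier frequencies, the Dirichlet kernel gives $\Lambda=O(\log a)$.

### 4.2 Main Result

**Theorem 4.** *Suppose Assumption 1 holds. Fix $0<\eta\le1/(4\sigma_{\max})$, and allow $K$ to depend polynomially on $1/(\eta\sigma_{\max})$ as well. If*
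$$m\ge K\tau^2\Lambda d\log^{13}n,$$
*then with probability $1-O(n^{-10})$ the iterates of Algorithm 1 converge and satisfy (3). Moreover, for all $t\ge0$,*
$$\sqrt{n_1}\,\|XA^t\|_{2,\infty}\vee\sqrt{n_2}\,\|YB^t\|_{2,\infty}\le\tfrac32\sqrt{\mu_0r\sigma_{\max}},$$
$$\|L^t-L^\star\|_\infty\le K(\varepsilon+\Lambda\varepsilon^2)\log^5n\cdot\frac{\sigma_{\max}}{\sqrt{n_1n_2}} .$$

The proof is in Appendix C. Under these conditions every iterate lies in the constraint set of Yang and Ma, so their projection is never active. The next result is proved in Appendix B.

**Proposition 1.** *Let $1\le\Lambda_0\le\sqrt a$ and $Ca\log a\le m\le a^{3/2}$. There is a noiseless $(n,a,1)$-instance with $c\Lambda_0\le\Lambda\le C\Lambda_0$ on which, with probability $1-O(a^{-1/2})$,*
$$\sqrt n\,\|XA^0\|_{2,\infty}\ge c\,\frac{\Lambda a}m,\qquad\|L^0-L^\star\|_\infty\ge c\,\frac{\Lambda a}m\,\|L^\star\|_\infty .$$

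**Sharpness of the dependence on $\Lambda$.** Among features with a given Lebesgue constant, the worst-case noiseless threshold for incoherence is therefore $m=\Lambda d$, up to logarithms. The term $\Lambda\varepsilon^2$ in the entrywise bound is also necessary, up to logarithms.

## 5 Discussion

Explicit control of incoherence saves a polynomial factor in the worst-case sample complexity of IMC. It becomes redundant at nearly linear sample sizes when the Lebesgue constant is polylogarithmic. We have not optimized the dependence on $r,\kappa,\mu_0$ or the logarithms in Theorem 4. Two questions remain.

- **Very small step sizes.** Theorem 2 does not cover gradient flow, and Theorem 3 uses unequal noise variances. We do not determine the threshold for gradient flow with noiseless or identically distributed errors.
- **Random features.** A uniformly random subspace typically has $\Lambda$ of order $\sqrt a$. Proposition 1 aligns the features with $L^\star$, so it does not rule out nearly linear sample complexity for such features.

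## A Proof of Theorem 1

Work on $\mathcal E_q$ with $q=\log n$, and write $\Gamma=\Gamma_q$. Condition (2) makes both $\varepsilon$ and
$$\Gamma\varepsilon^2=\varepsilon^2+\tau^2d^2(\log n/m)^{3/2}$$
smaller than any prescribed $1/K$.

We use the supporting Lemmas 5 and 6 from Appendix F. Let $\mathcal V$ be the space of factors with blocks $U^\star T_1,V^\star T_2$, where $T_1,T_2\in\mathbb R^{r\times r}$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and $\Pi^\perp=I-\Pi$.

### A.1 The trajectory

Define
$$D^0=-\Pi^\perp\nabla f_0(F^\star)(\Sigma^\star)^{-1},\qquad D^{t+1}=D^t(I-\eta\Sigma^\star)-\eta\,\Pi^\perp\nabla f(F^\star).$$
Since $\|I-\eta\Sigma^\star\|\le1-\eta/\kappa$, Lemmas 4 and 5 give $\|D^t\|_{\rm row}\lesssim\varepsilon$ for all $t$. Write
$$\Delta^t=\Pi\Delta^t+D^t+R^t,\qquad\mathrm{Rem}(\Delta)=\nabla f(F^\star+\Delta)-\nabla f(F^\star)-H\Delta .$$
By Lemma 5(b),
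$$R^{t+1}=R^t(I-\eta\Sigma^\star)-\eta\,\Pi^\perp\mathrm{Rem}(\Delta^t). \tag{7}$$
We prove by induction that
$$\|\nabla f(F^t)\|_{\rm F}\le K_0\rho^t\varepsilon,\qquad\|\Delta^t\|_{\rm F}\le K_1\varepsilon,\qquad\|R^t\|_{\rm F}\le K_2\varepsilon^2, \tag{8}$$
choosing $K_0,K_1,K_2$ in that order.

**Base case.** Lemma 1 gives $\|\Delta^0\|_{\rm F}\lesssim\varepsilon$. Since $\nabla f_0(F^0)=0$, Lemma 2 gives $\|\nabla f_0(F^\star)+H\Delta^0\|_{\rm F}\lesssim\varepsilon^2$. Applying $\Pi^\perp$ yields $\|R^0\|_{\rm F}\lesssim\varepsilon^2$.

Hence $\|\Delta^0\|_\sharp\lesssim\varepsilon+\Gamma\varepsilon^2$ is small. Integrating the Hessian from $F^\star$ gives $\|\nabla f(F^0)\|_{\rm F}\lesssim\varepsilon$, which fixes $K_0$. Choose $K_1$ so that $K_1\varepsilon\ge\|\Delta^0\|_{\rm F}+4\kappa K_0\varepsilon$.

**Inductive step.** Suppose (8) holds through time $t$. Summing the step lengths, and using $\eta\sum_s\rho^s=4\kappa$, gives $\|\Delta^{t+1}\|_{\rm F}\le K_1\varepsilon$.

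The matrix $S=\Pi\Delta^t+D^t$ has $\|S\|_{\rm row}\lesssim K_1\varepsilon$. Integrate the Hessian from $F^\star$ to $F^\star+S$, and then to $F^\star+S+R^t$. Lemma 2 gives
$$\|\mathrm{Rem}(\Delta^t)\|_{\rm F}\le K_3\Big(\varepsilon^2+\big(\varepsilon+\Gamma\|R^t\|_{\rm F}\big)\|R^t\|_{\rm F}\Big),$$
where $K_3$ does not depend on $K_2$. Choose $K_2\ge2\kappa K_3$, large enough also for the base case. By (2) we may assume $(\varepsilon+K_2\Gamma\varepsilon^2)K_2\le1$. Then (7) gives
$$\|R^{t+1}\|_{\rm F}\le(1-\eta/\kappa)K_2\varepsilon^2+2\eta K_3\varepsilon^2\le K_2\varepsilon^2 .$$
Both $\Delta^t$ and $\Delta^{t+1}$ now have $\sharp$-norm $\lesssim\varepsilon+\Gamma\varepsilon^2$, and so does the segment between them. Lemmas 2 and 6 give the gradient bound at time $t+1$. This proves (8). The step lengths are summable, so the iterates converge.

### A.2 From the gradient to the error

Suppose $\|\Delta^t\|_\sharp\le1/K$ and $\|\nabla f(F^t)\|_{\rm F}\lesssim\rho^t\varepsilon_q$. Let the orthogonal matrix $O$ minimize $\|F^tO-F^\star\|_{\rm F}$, and put $\Delta'=F^tO-F^\star$. Then $F^{\star\top}\Delta'$ is symmetric.

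In the decomposition $\Delta'=\Delta^tO+F^\star(O-I)$, the last term lies in $\mathcal V$ and has Frobenius norm at most $2\|\Delta^t\|_{\rm F}$. Thus $\|\Delta'\|_\sharp\lesssim\|\Delta^t\|_\sharp$. By Lemmas 2 and 5(a),
$$\langle\nabla f(F^tO)-\nabla f(F^\star),\Delta'\rangle\ge\|\Delta'\|_{\rm F}^2/(2\kappa).$$
Also $\nabla f(F^tO)=\nabla f(F^t)O$ and $\|\nabla f(F^\star)\|_{\rm F}\le\sqrt{2r}\,\gamma_E$. Therefore
$$\|L^t-L^\star\|_{\rm F}\le2\|\Delta'\|_{\rm F}\le4\kappa\big(K\rho^t\varepsilon_q+\sqrt{2r}\,\gamma_E\big)\le\rho^t/\kappa+6\kappa\sqrt r\,\gamma_E .$$
This is (3). ∎

## B Proofs of Theorems 2 and 3 and Proposition 1

We use the instance of Section 3.2. Put
$$k=m/a,\qquad\nu^2=(1+\varsigma^2)/k\asymp\tau^2a/m .$$
In Theorem 2 the ratio $a\nu^4/k\asymp(\tau a)^4/m^3$ is large. In Theorem 3 the ratio $a\nu^8/k\asymp\tau^8a^6/m^5$ is large. In Proposition 1 we have $k\le\sqrt a$. Since $p\le k/a$, all three cases satisfy
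$$\nu^2\log a\le c,\qquad a\nu^4\ge1,\qquad p\le c. \tag{9}$$

### B.1 A typical sample

Let $\sum^{(b)}$ denote the sum over observed entries in the bulk rows and column block $b$. Let $\operatorname{avg}$ denote the average over blocks. Define
$$P_b=\frac1k\sum\nolimits^{(b)}u_i\,nM_{ij},\qquad Q_b=\frac1k\sum\nolimits^{(b)}w_i\,nM_{ij},\qquad G_b=\frac1k\sum\nolimits^{(b)}\binom{u_i}{w_i}\binom{u_i}{w_i}^{\!\top}.$$
Their means are $1$, $0$ and $I$, and different blocks are independent. Let $R_b$ be the off-diagonal entry of $G_b$. Let $N_b$ count the observations in rows $S_1$ and block $b$, and put $J=\{b:N_b\ge1\}$.

**Lemma 3.** *Fix a small absolute constant $\delta>0$. Under (9), the following hold with probability $1-O(a^{-1/2})$.*

*(a) Each bulk group has $(1\pm\delta)k/4$ observations in each block, so $\|G_b-I\|\le\delta$. Each $S_l$ has $(1\pm\delta)k/2$ observations in total.*

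*(b) $|P_b-1|\vee|Q_b|\le\delta$ for all $b$, and $\operatorname{avg}\big[(P_b-1)^2+Q_b^2+\|G_b-I\|^2\big]\le C\nu^2$.*

*(c) Each of $\operatorname{avg}Q_b$, $\ \operatorname{avg}R_b$, $\ \operatorname{avg}P_bQ_b-c_0\nu^2$ and $\ \operatorname{avg}R_bP_b^2-2c_0/k$ is at most $\delta\nu^2$ in absolute value.*

*Proof.* Each of $P_b-1$, $Q_b$ and the entries of $G_b-I$ is a sum of independent centered terms bounded by $C\tau/k\le C\nu^2$, with total variance at most $C\nu^2$. Bernstein's inequality, applied also to the counts, and a union bound give (a) and the first part of (b). The same tail bound shows that their absolute moments of order $j\le8$ are $O(\nu^j)$.

Direct computation gives
$$\mathbb E P_bQ_b=\frac{c_0(1+\varsigma^2-p)}k,\qquad\mathbb E R_bP_b^2=\frac{2c_0(1-p)}k+\mathbb E R_b(P_b-1)^2 .$$
The last term is a third joint cumulant, which adds over entries, so it is $O(\nu^2/k)$. Each average in (c) has variance $O(\nu^2/a)$, and the average in (b) has variance $O(\nu^4/a)$. Chebyshev's inequality finishes the proof, because $a\nu^2\ge\sqrt a$. ∎

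We work on this event. Write $A=(\alpha,\theta,A_3,\dots,A_a)^\top$, $v_b=\sqrt a\,B_b$ and $\beta=\|A\|^2-\|B\|^2$. At $F^\star$ we have $\alpha=v_b=1$, and all other coordinates vanish.

The only nonzero rows of $\widetilde Z$ are $(P_b/\sqrt a)_b$ and $(\sqrt\zeta\,Q_b/\sqrt a)_b$. Hence $\|\widetilde Z-Z^\star\|_{\rm F}\le C\nu$. Its top singular value is therefore $\lambda=1+O(\nu)$, and $\|\Delta^0\|_{\rm F}\le C\nu$ after a choice of sign. The second row of $\widetilde Z\widetilde Z^\top A^0=\lambda^2A^0$ reads
$$(\lambda^2-\zeta\operatorname{avg}Q_b^2)\,\theta_0=\alpha_0\sqrt\zeta\operatorname{avg}P_bQ_b .$$
Together with $\widetilde Z^\top A^0=\lambda B^0$, this gives
$$\theta_0=(c_0+O(\delta))\sqrt\zeta\,\nu^2,\qquad v_b^0=\frac{\alpha_0P_b+\sqrt\zeta\,\theta_0Q_b}\lambda=1+O(\delta). \tag{10}$$

### B.2 Proof of Proposition 1

Take $\tau=1$ and $\zeta=\Lambda_0^2/(2a)\le1/2$. A row of $XX^\top$ indexed by $S_1$ has $\ell_1$ norm $0.7\sqrt{2a\zeta(1-\zeta)}+1-\zeta$. All other rows of $XX^\top$ and $YY^\top$ have $\ell_1$ norm at most $4$. Thus $\Lambda\asymp\Lambda_0$.

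For $i\in S_1$, (10) gives
$$\sqrt n\,(XA^0)_i=\theta_0\sqrt{2a(1-\zeta)}\ge c\Lambda_0/k .$$
Since $v_b^0\ge1/2$ and $L^\star$ vanishes on these rows, the entrywise bound follows too. ∎

### B.3 Proof of Theorem 2

Take $\zeta=1/2$. In this proof $K$ denotes a quantity of the form $C\eta^{-C}$. The hypothesis makes $a\nu^4/k$ larger than any prescribed such quantity.

The coordinates $A_3,\dots,A_a$ start at zero and remain zero, because the data vanish on their rows. With $\hat A=(\alpha,\theta/\sqrt2)^\top$, the loss in the remaining coordinates is, up to a constant,
$$f=\underbrace{\operatorname{avg}\Big[\tfrac12v_b^2\,\hat A^\top G_b\hat A-v_b\,(P_b,Q_b)\hat A\Big]+\frac{\beta^2}{16}}_{f_{\rm bulk}}+\frac12\theta^2s,\qquad s=\frac1k\sum_bN_bv_b^2. \tag{11}$$
The update of $v_b$ is $v_b^+=v_b-\eta a\,\partial f/\partial v_b$.

**Step 1: large iterates diverge.** By homogeneity and Lemma 3(a),
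$$\langle\nabla f(F),F\rangle\ge\tfrac12\|A\|^2\|B\|^2-4\|A\|\|B\|+\tfrac14\beta^2\ge c\|F\|_{\rm F}^4-C .$$
Hence $\|F^+\|_{\rm F}\ge2\|F\|_{\rm F}$ outside the ball $\mathcal B=\{\|F\|_{\rm F}^2\le C_1/\eta\}$, for a large constant $C_1$. It suffices to show that some iterate leaves $\mathcal B$. Suppose that none does.

**Step 2: dynamics inside the ball.** From (11),
$$\partial_\theta f=\theta s+\frac\theta2\operatorname{avg}\big[(G_b)_{22}v_b^2\big]+\frac1{\sqrt2}\operatorname{avg}\big[\alpha R_bv_b^2-Q_bv_b\big]+\frac{\beta\theta}4. \tag{12}$$
Expand the last average around $v_b=1$. By Lemma 3 and Cauchy–Schwarz, it is at most $K(\nu^2+\nu\|\Delta\|_{\rm F}+\|\Delta\|_{\rm F}^2)$ in absolute value. Therefore
$$|\theta^+-(1-\eta s)\theta|\le K\big(|\theta|+\nu^2+\|\Delta\|_{\rm F}^2\big). \tag{13}$$
For $b\in J$, (11) gives
$$|v_b^+|\ge\frac{\eta a\theta^2}k|v_b|-K(|v_b|+1). \tag{14}$$
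The coordinates $\alpha$ and $(B_b)_{b\notin J}$ are updated by $f_{\rm bulk}$ alone. Its gradient is $K$-Lipschitz on $\mathcal B$ and has norm $O(\nu)$ at $F^\star$. So, whenever $\min_{b\in J}|v_b^+|\ge1$,
$$\|\Delta^+\|_{\rm F}^2\le K\|\Delta\|_{\rm F}^2+K\nu^2+(\theta^+)^2+4ks^+/a. \tag{15}$$
Fix one $K\ge1$ for (13)–(15).

**Step 3: the first update preserves the spike.** At $F^0$ we have $\beta=0$, and the first two terms of (12) each equal $(1/2+O(\delta))\theta_0$. The identity $\widetilde ZB^0=\lambda A^0$ gives $\operatorname{avg}[Q_bv_b^0]/\sqrt2=\lambda\theta_0$. By (10) and Lemma 3(c),
$$\frac{\alpha_0}{\sqrt2}\operatorname{avg}\big[R_b(v_b^0)^2\big]=\frac{2c_0}{\sqrt2\,k}+O(\delta\nu^2)=\Big(\frac2{1+\varsigma^2}+O(\delta)\Big)\theta_0 .$$
Thus $\partial_\theta f(F^0)\le(2+O(\delta))\theta_0$. Since $\eta\le1/4$, we get $\theta_1\ge\theta_0/3\ge c_1\nu^2$ for an absolute $c_1>0$.

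**Step 4: the spike grows.** Let $\omega=\eta/(4K)$, and let $W$ be a sufficiently large quantity of the form $C\eta^{-C}$. We claim that, at all times $t\ge1$,
$$|\theta|\ge c_1\nu^2,\qquad\min_{b\in J}|v_b|\ge W,\qquad\|\Delta\|_{\rm F}^2\le\omega|\theta|s. \tag{16}$$
The first two conditions imply $s\ge W^2/3$. Using also $|\theta|\le\sqrt{C_1/\eta}$, they give
$$\frac{\nu^2+\theta^2+ks/a}{|\theta|s}\le\frac{3}{c_1W^2}+\frac{3\sqrt{C_1/\eta}}{W^2}+\frac k{c_1a\nu^2}. \tag{17}$$
By the choice of $W$ and the hypothesis on $m$, we can make this smaller than $c\,\omega/K$.

At $t=1$, the first condition in (16) is Step 3. The second follows from (10) and (14), since $a\nu^4/k$ is large. The third follows from (15), (17) and $\|\Delta^0\|_{\rm F}\le C\nu$.

Now suppose (16) holds at some time. By (13),
$$|\theta^+|\ge\big(\eta s-1-K-K/c_1-K\omega s\big)|\theta|\ge\tfrac12\eta s|\theta|\ge2K|\theta| .$$
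By (14), $|v_b^+|\ge|v_b|$ on $J$, so $s^+\ge s$. It follows that $K\|\Delta\|_{\rm F}^2\le\frac12\omega|\theta^+|s^+$. By (17), the other terms in (15) sum to at most the same amount. This proves (16) at the next time.

So $|\theta|$ at least doubles at every step, contradicting $F^t\in\mathcal B$. Hence $\|F^t\|_{\rm F}\to\infty$.

**Step 5: the estimate fails.** Suppose $\|AB^\top-Z^\star\|_{\rm F}\le c$ at a time when $\|F\|_{\rm F}$ is very large. Let $B'=(B_b)_{b\notin J}$. Since $|J|\le k\le ca$,
$$\tfrac12\le\|A\|\|B\|\le2,\qquad|\alpha|\ge\tfrac12\|A\|,\qquad\|B'\|\ge\tfrac12\|B\|,\qquad|\beta|\ge\tfrac12\|F\|_{\rm F}^2 .$$
The data terms of the gradient in $\alpha$ and $B'$ have norms at most $C(c+\nu)\|B\|$ and $C(c+\nu)\|A\|$. The balancing terms have norms $|\beta\alpha|/4\ge\|B\|/32$ and $|\beta|\|B'\|/4\ge\|A\|/32$, so they dominate. Consequently
$$|\alpha^+|\,\|B'^+\|\ge(\eta\beta/16)^2\,|\alpha|\,\|B'\|\ge2 .$$
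The next iterate therefore has error at least $1$. The error cannot be below $c$ at two consecutive late times. ∎

### B.4 Proof of Theorem 3

Let $h=c_4a^2\nu^4/k$ for a small constant $c_4$ chosen below, and take $\zeta=2a/(2a+h)$.

Consider a stationary point. If $\alpha=0$, its relative error is at least $1$. Otherwise put $x=\sqrt\zeta\,\theta/\alpha$. We will show that $|x|>c_2\nu^2$ for an absolute constant $c_2>0$. This suffices, because it gives
$$|\theta/\alpha|\ge c_2\nu^2\sqrt{h/(2a)}\ge c\sqrt{a\nu^8/k}\ge3 .$$
The relative error is at least $\sin\angle(A,A^\star)$, which is then at least $3/\sqrt{10}>0.9$.

**Step 1: reduction to one variable.** Suppose $|x|\le c_2\nu^2$. The identity
$$0=\langle\nabla_Af,A\rangle-\langle\nabla_Bf,B\rangle=\beta\|F\|_{\rm F}^2/4$$
gives $\beta=0$. Stationarity in $v_b$ says that a multiple of $v_b$ equals $\alpha(P_b+xQ_b)\ne0$. So every $v_b$ is nonzero. Each $S_l$ contains an observation, so stationarity in $A_l$ forces $A_l=0$ for $l\ge3$.

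Put $D_b(x)=(1,x)G_b(1,x)^\top$. Minimizing the data term over $B$ leaves a constant minus $\Phi(x)/(2a)$, where
$$\Phi(x)=\sum_b\frac{(P_b+xQ_b)^2}{D_b(x)+N_bhx^2/k}.$$
Our stationary $B$ is this minimizer. Stationarity in $\theta$ therefore implies $\Phi'(x)=0$. We show instead that $\Phi'>0$ on $[-c_2\nu^2,c_2\nu^2]$.

**Step 2: the rows in $S_1$ have limited effect.** Let $\Phi_0$ be $\Phi$ with all $N_b$ set to zero. For any $y\ge0$ we have $y|x|/(c+yx^2)^2\le C\sqrt y$. So on $|x|\le1/4$,
$$|\Phi'(x)-\Phi_0'(x)|\le C\sum_{b\in J}\Big(1+\sqrt{N_bh/k}\Big)\le C\big(k+\sqrt{hk}\big), \tag{18}$$
where we used $\sum_bN_b\le k$.

**Step 3: the noise tilts the loss.** Condition on an $\Omega$ satisfying Lemma 3(a), and put $\hat u_i=u_i+xw_i$. Averaging over the signs,
$$\mathbb E[\Phi_0(x)\mid\Omega]=\sum_b\left[\frac{\big(\sum^{(b)}u_i\hat u_i\big)^2}{k\sum^{(b)}\hat u_i^2}+\frac{\varsigma^2}k\cdot\frac{\sum^{(b)}u_i^2\hat u_i^2}{\sum^{(b)}\hat u_i^2}\right].$$
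By Cauchy–Schwarz, the first fraction is maximal at $x=0$. Its second derivative is bounded on $|x|\le1/4$, so its derivative is at least $-C|x|$.

The last fraction is a weighted mean of $64/25$ and $36/25$. The weights are the two bulk counts multiplied by $(8+6x)^2$ and $(6-8x)^2$. Its derivative is therefore at least $c>0$ on $|x|\le1/4$.

Since $\varsigma\ge1$, we have $\varsigma^2/k\ge\nu^2/2$. For small absolute constants $c_2,c_3>0$, it follows that
$$\frac{\mathrm d}{\mathrm dx}\mathbb E[\Phi_0(x)\mid\Omega]\ge c_3a\nu^2\qquad\text{for }|x|\le c_2\nu^2. \tag{19}$$

**Step 4: fluctuations.** The function $V=\Phi_0-\mathbb E[\Phi_0\mid\Omega]$ is a sum of $a$ conditionally independent centered terms. Each is a polynomial of degree at most two in $P_b-\mathbb E[P_b\mid\Omega]$ and $Q_b-\mathbb E[Q_b\mid\Omega]$. These are Rademacher sums of variance $O(\nu^2)$.

The first two $x$-derivatives of each term thus have variance $O(\nu^2)$ on $|x|\le1/4$. Conditionally on $\Omega$,
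$$\mathbb E\sup_{|x|\le1/4}V'(x)^2\le2\,\mathbb E V'(0)^2+\int_{-1/4}^{1/4}\mathbb E V''(x)^2\,\mathrm dx\le Ca\nu^2 .$$
Hence $\sup|V'|\le c_3a\nu^2/3$ except with probability $O(1/(a\nu^2))=O(a^{-1/2})$.

Finally, $\sqrt{hk}=\sqrt{c_4}\,a\nu^2$ and $k\le ca\nu^2$. For small $c_4$, the bound (18) is at most $c_3a\nu^2/3$. Combining these estimates with (19) gives $\Phi'>0$ on the required interval. ∎

## C Proof of Theorem 4

Here $K$ also depends polynomially on $1/\eta$. Set
$$T=\lceil40\kappa\eta^{-1}\log n\rceil,\qquad q=C_0T\log n,\qquad\vartheta=K_4(\varepsilon+\Lambda\varepsilon^2)\log^4n,\qquad b=K_5T\vartheta,$$
where $C_0,K_4,K_5$ are chosen below. Then $\rho^T\le n^{-10}$, $T\lesssim\log n$ and $\varepsilon_q\lesssim\vartheta$. The hypothesis makes $Tb$ smaller than any prescribed $1/K$. Since $m\le n^2$, it also lets us bound $\tau$ and every $K$ below by an absolute power of $n$.

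Define an auxiliary trajectory by $\widetilde F^0=F^\star$ and $\widetilde F^{s+1}=\widetilde F^s-\eta\nabla g_s(\widetilde F^s)$, where $g_s=f_0$ for $s<T$ and $g_s=f$ for $s\ge T$. By (5), its random forcing is
$$N^s=\nabla g_s(\widetilde F^s)-\nabla\bar f(\widetilde F^s)=\frac1m\sum_e\phi_e^*\nabla h_e(\phi_e\widetilde F^s),$$
with $h_e$ corresponding to $g_s$. Let
$$\mathcal G_t=\mathcal E_q\cap\{\|N^s\|_{\rm row}\le\vartheta\text{ for all }s<t\},\qquad\pi_t=\mathbb P(\mathcal G_t^c).$$
We bound $\pi_t$ by induction for $t\le2T$.

**Step 1: small forcing implies incoherence.** Each term of $\nabla\bar f(F^\star+\Delta)-H\Delta$ is a block of $F^\star$ or $\Delta$ multiplied on the right by an $r\times r$ matrix. Each has degree at least two in $\Delta$. Its row norm is thus $\lesssim\|\Delta\|_{\rm row}^2$ when $\|\Delta\|_{\rm row}\le1$.

Unroll the recursion around $I-\eta H$ and apply Lemma 5(c). For large $K_5$, induction on $s$ shows that, on $\mathcal G_t$,
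$$\|\widetilde F^s-F^\star\|_{\rm row}\le KT(\vartheta+b^2)\le b\qquad(s\le t). \tag{20}$$
By Lemmas 2 and 5, $\|I-\eta\nabla^2g_s\|\le1+Kb$ throughout the row-norm ball of radius $3b$ around $F^\star$.

**Step 2: resampling one entry.** Let $\omega=(\chi_e,\xi_e)_e$ be the data and $\omega'$ an independent copy, with observation set $\Omega'$. Let $\omega^{(e)}$ be $\omega$ with coordinate $e$ taken from $\omega'$. Superscripts $(e)$ refer to this data set. Put $D_e^s=\widetilde F^{s,(e)}-\widetilde F^s$.

On $\mathcal G_t\cap\mathcal G_t^{(e)}$, for $s\le t$,
$$D_e^{s+1}=D_e^s-\eta\big[\nabla g_s(\widetilde F^s+D_e^s)-\nabla g_s(\widetilde F^s)\big]-\frac\eta m\phi_e^*w_e^s. \tag{21}$$
Here $\|w_e^s\|\lesssim\tau$, and $w_e^s=0$ unless $e\in\Omega\cup\Omega'$. Put $\alpha=\tau\log n/m$. Since $(1+Kb)^{2T}\le2$, we obtain
$$\|D_e^s\|_{\rm F}\lesssim\alpha\sqrt d\qquad(s\le t). \tag{22}$$

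**Step 3: the joint effect of all resamplings.** Summing the squares of (22) would lose a factor $d$. We instead control the operator norm of the family $D=(D_e)_e$,
$$\|D\|_{\rm op}=\sup_{\|G\|_{\rm F}\le1}\Big(\sum_e\langle G,D_e\rangle^2\Big)^{1/2}.$$
Testing against coordinate vectors gives, for each entry $e'$,
$$\sum_e\|D_e\|_{\rm F}^2\le2dr\|D\|_{\rm op}^2,\qquad\sum_e\|\phi_{e'}D_e\|^2\le2dr\|D\|_{\rm op}^2. \tag{23}$$

Suppose $\omega$, $\omega'$ and all $\omega^{(e)}$ lie in $\mathcal G_t$. Write the bracket in (21) as $\nabla^2g_s(\widetilde F^s)D_e^s+R_e^s$. The functions $\ell_e$ have third derivatives $\lesssim1$ near $z_e^\star$, because the noise multiplies a quadratic. Hence, for $\|G\|_{\rm F}\le1$,
$$|\langle G,R_e^s\rangle|\lesssim\|D_e^s\|_{\rm F}^2+\frac1m\sum_{e'\in\Omega}\|\phi_{e'}G\|\,\|\phi_{e'}D_e^s\|^2 .$$
By (22) and (23), the first term has $\ell_2$ norm over $e$ at most $K\alpha d\|D^s\|_{\rm op}$.

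For the second term, consider the nonnegative matrix with entries $\|\phi_{e'}D_e^s\|^2$, where $e'\in\Omega$.

- Its sums over $e'$ are $\lesssim m\alpha^2d$, by Lemma 4(a) and (22).
- Its sums over $e$ are $\lesssim d\|D^s\|_{\rm op}^2$, by (23).

Schur's test bounds its operator norm by $K\alpha d\sqrt m\,\|D^s\|_{\rm op}$. The vector $(\|\phi_{e'}G\|)_{e'\in\Omega}$ has norm at most $\sqrt{2m}$. Since $\alpha d\le\varepsilon^2\le b$, we conclude that
$$\|R^s\|_{\rm op}\lesssim b\,\|D^s\|_{\rm op}. \tag{24}$$

By Lemma 4(a) for $\Omega$ and $\Omega'$, the family $(\phi_e^*w_e^s/m)_e$ has operator norm $\lesssim\tau/\sqrt m$. Thus
$$\|D^{s+1}\|_{\rm op}\le(1+Kb)\|D^s\|_{\rm op}+K\tau/\sqrt m,$$
which gives $\|D^t\|_{\rm op}\lesssim\alpha\sqrt m$.

The remainder bound (24) also holds for $\bar f$. Expanding $N^{t,(e)}-N^t$ in the same way therefore gives
$$\big\|(N^{t,(e)}-N^t)_e\big\|_{\rm op}\lesssim\alpha\sqrt m. \tag{25}$$

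**Step 4: fluctuation.** Fix an entry $e_0$, and let $Z$ be one coordinate of $\phi_{e_0}N^t\,\mathbb 1_{\mathcal G_t}$. Then $|Z|\le n^C$. By (25), outside an event of probability $(n^2+2)\pi_t$,
$$\sum_e(Z-Z^{(e)})^2\le v^2,\qquad v=K\alpha\sqrt{md}=K\varepsilon\sqrt{\log n}.$$
Lemma 7 now gives $|Z-\mathbb EZ|\lesssim\varepsilon\log^4n$, except with probability $\exp(-q)+n^C\pi_t$.

**Step 5: bias.** The function $h_e$ is centered and independent of $\omega^{(e)}$. Therefore
$$\mathbb E\big[\nabla h_e(\phi_e\widetilde F^{t,(e)})\,\mathbb 1_{\mathcal G_t^{(e)}}\big]=0 .$$
Subtract this from $o_e=\mathbb E[\nabla h_e(\phi_e\widetilde F^t)\,\mathbb 1_{\mathcal G_t}]$. On $\mathcal G_t\cap\mathcal G_t^{(e)}$ use (6) and (22), and elsewhere use (6) alone. This gives
$$\|o_e\|\lesssim p\tau\alpha d+\tau\pi_t\le p\,(\varepsilon^2+n^C\pi_t).$$
Since $x_{i'}^\top x_i/n_1=(XX^\top)_{i'i}$, and likewise for $Y$, the definition of $\Lambda$ yields
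$$\big\|\mathbb E[N^t\mathbb 1_{\mathcal G_t}]\big\|_{\rm row}=\Big\|\frac1{n_1n_2}\sum_e\phi_e^*\frac{o_e}p\Big\|_{\rm row}\le\sqrt2\,\Lambda\max_e\frac{\|o_e\|}p\lesssim\Lambda(\varepsilon^2+n^C\pi_t).$$

**Step 6: closing the induction.** Once $Tb$ is small, the constants in Steps 2–5 do not depend on $K_4$. Choose $K_4$ large. Provided $n^C\pi_t\le\varepsilon^2$, Steps 4 and 5 and a union bound over coordinates give
$$\pi_{t+1}\le n^{C'}\big(\pi_t+\exp(-q)\big)$$
for an absolute constant $C'$. We have $\pi_0\le\exp(-q)=n^{-C_0T}$ and $\varepsilon^2\ge n^{-3}$. A large absolute $C_0$ therefore maintains the proviso for all $t\le2T$ and gives $\pi_{2T}\le n^{-10}$.

**Step 7: the actual trajectory.** Work on $\mathcal G_{2T}$. By Lemma 1, $\|F^0-\widetilde F^T\|_{\rm F}\lesssim n^{-10}\varepsilon_q$. The gradient step is $(1+Kb)$-Lipschitz on the row-norm ball of radius $3b$, and $\|\cdot\|_{\rm row}\le\sqrt n\,\|\cdot\|_{\rm F}$. By induction, for $t\le T$,
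$$\|F^t-\widetilde F^{T+t}\|_{\rm F}\lesssim n^{-10}\varepsilon_q,\qquad\|\Delta^t\|_{\rm row}\le2b .$$
Lemmas 1, 2 and 4 give $\|\nabla f(F^0)\|_{\rm F}\lesssim\varepsilon_q$. Lemma 6 then gives $\|\nabla f(F^t)\|_{\rm F}\lesssim\rho^t\varepsilon_q$ for $t\le T$.

If this gradient bound holds through a time $t\ge T$, then $\|F^{t+1}-F^T\|_{\rm F}\lesssim n^{-10}\varepsilon_q$. So $\|\Delta^{t+1}\|_{\rm row}\le3b$, and Lemma 6 applies again. Both bounds thus hold for all $t$, and the iterates converge.

Appendix A.2 now gives (3). The incoherence bound follows from $3b\le1/2$. The entrywise bound follows from
$$\sqrt{n_1n_2}\,|L^t_{ij}-L^\star_{ij}|=|\psi(\phi_eF^t)-\psi(z_e^\star)|\lesssim b .\qquad∎$$

## D Analysis for spectral initialization

We prove Lemma 1. Lemma 4 gives $\|\nabla f_0(F^\star)\|_{\rm F}\lesssim\varepsilon_q$. Suppose $\|\nabla f_0(\widetilde F^s)\|_{\rm F}\le\rho^s\|\nabla f_0(F^\star)\|_{\rm F}$ for $s\le t$. The path through time $t+1$ then has length at most $4\kappa\|\nabla f_0(F^\star)\|_{\rm F}\lesssim\varepsilon_q$. Lemmas 2 and 6 extend the gradient bound to $t+1$. Hence the iterates converge at the stated rate to a stationary point $(A,B)$ within $K\varepsilon_q$ of $F^\star$.

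Put $S=A^\top A-B^\top B$. Stationarity gives
$$0=A^\top\nabla_Af_0-(\nabla_Bf_0)^\top B=\tfrac14\big(A^\top AS+SB^\top B\big).$$
Taking the inner product with $S$ shows $AS=BS=0$. Thus $S^2=0$, and so $S=0$.

After a common rotation, $A^\top A=B^\top B=\Sigma$ is diagonal, with entries at least $1/(2\kappa)$. Stationarity now reads $\widetilde ZB=A\Sigma$ and $\widetilde Z^\top A=B\Sigma$. The normalized columns of $A,B$ are therefore singular pairs of $\widetilde Z$, with singular values given by $\Sigma$. These are the top $r$ pairs, because Lemma 4(c) gives $\sigma_{r+1}(\widetilde Z)\le\|\widetilde Z-Z^\star\|<1/(2\kappa)$. ∎

## E Proof of the local Hessian bound

We prove Lemma 2. Since $[z,w]\le\|z\|\|w\|$, Lemma 4(a) gives $\|\Delta\|_\sharp\le3\|\Delta\|_{\rm row}$.

Write $\Delta_A,\Delta_B,G_A,G_B$ for the blocks of $\Delta$ and $G$. Apply Lemma 4(b) to the outer product of each column of $\Delta_A$ with each column of $G_B$, and sum. This gives
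$$\frac1m\sum_{(i,j)\in\Omega}\|\Delta_A^\top x_i\|^2\|G_B^\top y_j\|^2\lesssim\Gamma_q^2\|\Delta_A\|_{\rm F}^2\|G_B\|_{\rm F}^2 .$$
The same holds with the sides exchanged, so $\|\Delta\|_\sharp\lesssim\Gamma_q\|\Delta\|_{\rm F}$.

Let $\psi(z,w)=\langle z',w''\rangle+\langle w',z''\rangle$. For the loss $\ell_e$ belonging to $f$, the quadratic form of $\nabla^2\ell_e(z_e^\star+z)-\nabla^2\ell_e(z_e^\star)$ at $w$ equals
$$2\psi(z_e^\star,w)\psi(z,w)+\psi(z,w)^2+2\big(\psi(z_e^\star,z)+\psi(z)\big)\psi(w).$$
We have
$$|\psi(z,w)|\le[z,w],\qquad|\psi(z_e^\star,z)\psi(w)|\le\|z_e^\star\|\|w\|[z,w],\qquad|\psi(z)\psi(w)|\le\tfrac14[z,w]^2 .$$
The form is therefore at most $4\|z_e^\star\|\|w\|[z,w]+2[z,w]^2$ in absolute value.

Set $z=\phi_e\Delta$ and $w=\phi_eG$, and sum over $\Omega$. By Cauchy–Schwarz and Lemma 4(a), the Hessian of the data term changes by at most $K(\|\Delta\|_\sharp+\|\Delta\|_\sharp^2)$. The Hessians of the balancing term and of $\bar f$ change by at most $K\|\Delta\|_{\rm F}$. Finally, $f_0-\bar f$ is quadratic. Both claims now follow from Lemma 4(c). ∎

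## F Supporting Lemmas

**Lemma 4.** *Let $q\ge\log n$ and $\varepsilon_q\le1/K$. On an event $\mathcal E_q$ of probability at least $1-\exp(-10q)$:*

*(a) $m^{-1}\sum_{e\in\Omega}\|\phi_eG\|^2\le2\|G\|_{\rm F}^2$ for all $G$;*

*(b) $m^{-1}\sum_{(i,j)\in\Omega}(x_i^\top Zy_j)^2\lesssim\Gamma_q^2\|Z\|_{\rm F}^2$ for all $Z$;*

*(c) $\|\nabla^2g(F^\star)-H\|+\|\nabla g(F^\star)\|_{\rm row}\lesssim\varepsilon_q$ for $g\in\{f,f_0\}$, and $\|\widetilde Z-Z^\star\|\lesssim\varepsilon_q$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). If $S_e$ are independent centered symmetric $N\times N$ matrices with $\|S_e\|\le R$ and $\|\sum\mathbb ES_e^2\|\le v$, then
$$\mathbb P\Big(\Big\|\sum S_e\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$
All dimensions here are polynomial in $n$, so each deviation is at most $C(\sqrt{vq}+Rq)$.

For (a), center the matrices $\chi_e\phi_e^*\phi_e/m$, whose means sum to $I$. By (4), $R,v\le d/m$.

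For (b), center $\chi_e(x_i\otimes y_j)(x_i\otimes y_j)^\top/m$, for which $R,v\le d^2/m$. This is the argument of Zilber and Nadler (2022).

For the Hessians in (c), (4)–(6) give $R\lesssim\tau d/m$ and $v\lesssim\tau^2d/m$. The same bounds hold for each scalar coordinate of $\phi_{e_0}\nabla g(F^\star)$, and we take a union bound over $e_0$. Finally, $\nabla^2f_0(F^\star)-H$ is the form $G\mapsto-2\langle\widetilde Z-Z^\star,G_AG_B^\top\rangle$, whose norm is $\|\widetilde Z-Z^\star\|$. ∎

**Lemma 5.** *Let $\mathcal N=\{F^\star S:S^\top=-S\}$, and let $\mathcal V,\Pi$ be as in Appendix A.*

*(a) $0\preceq H\preceq3I$. Moreover, $H$ vanishes on $\mathcal N$, and $H\succeq I/\kappa$ on $\mathcal N^\perp$.*

*(b) $H$ commutes with $\Pi$, and $HG=G\Sigma^\star$ for $G\in\mathcal V^\perp$.*

*(c) $\|\Pi G\|_{\rm row}\lesssim\|G\|_{\rm F}$. For $0<\eta\le1/4$ and $t\ge0$, $\|(I-\eta H)^tG\|_{\rm row}\lesssim\|G\|_{\rm row}$.*

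*Proof.* Part (a) is a standard computation; compare Tu et al. (2016). With $P=A^{\star\top}G_A$ and $Q=B^{\star\top}G_B$,
$$\langle G,HG\rangle=\|G_AB^{\star\top}+A^\star G_B^\top\|_{\rm F}^2+\tfrac18\|(P-Q)+(P-Q)^\top\|_{\rm F}^2 .$$
This lies between $0$ and $3\|G\|_{\rm F}^2$ and vanishes on $\mathcal N$. Using $\|S+S^\top\|_{\rm F}^2\ge4\operatorname{tr}(S^2)$ for square $S$, it is at least
$$\|G\|_{\rm F}^2/\kappa+2\operatorname{tr}(PQ)+\tfrac12\operatorname{tr}\big((P-Q)^2\big)=\|G\|_{\rm F}^2/\kappa+\tfrac12\operatorname{tr}\big((P+Q)^2\big).$$
On $\mathcal N^\perp$ the matrix $P+Q=F^{\star\top}G$ is symmetric, so the last term is nonnegative.

On $\mathcal V^\perp$ we have $P=Q=0$, and differentiating $\nabla\bar f$ gives $HG=G\Sigma^\star$. Since $H$ is symmetric, (b) follows.

Incoherence of $L^\star$ gives the first bound in (c). The second follows from
$$(I-\eta H)^tG=(\Pi^\perp G)(I-\eta\Sigma^\star)^t+\Pi(I-\eta H)^tG.\qquad∎$$

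**Lemma 6.** *Let $g\in\{f,f_0\}$, $0<\eta\le1/4$ and $F^+=F-\eta\nabla g(F)$. Suppose $\|F-F^\star\|_{\rm F}\le1/(2\sqrt\kappa)$, and $\|\nabla^2g-H\|\le1/(8\kappa)$ on the segment from $F$ to $F^+$. Then $\|\nabla g(F^+)\|_{\rm F}\le\rho\|\nabla g(F)\|_{\rm F}$.*

*Proof.* Put $G=\nabla g(F)$. Rotation invariance gives $\langle G,FS\rangle=0$ for every skew-symmetric $S$. If $\|F^\star S\|_{\rm F}=1$, then $\|S\|\le\sqrt\kappa$, and so
$$|\langle G,F^\star S\rangle|=|\langle G,(F-F^\star)S\rangle|\le\|G\|_{\rm F}/2 .$$
Lemma 5(a) gives $\langle G,HG\rangle\ge3\|G\|_{\rm F}^2/(4\kappa)$. As $\eta H\preceq I$, it follows that
$$\|(I-\eta H)G\|_{\rm F}\le\Big(1-\frac{3\eta}{8\kappa}\Big)\|G\|_{\rm F}.$$
Finally, $\nabla g(F^+)=(I-\eta\bar H)G$, where $\bar H$ is the average Hessian on the segment. Replacing $H$ by $\bar H$ adds at most $\eta\|G\|_{\rm F}/(8\kappa)$. ∎

The last lemma is an Efron–Stein inequality with an exceptional event. It is in the spirit of Boucheron et al. (2005) and Warnke (2016).

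**Lemma 7.** *Let $Z$ be a function of $N$ independent variables, with $|Z|\le R$. Let $Z^{(e)}$ be its value after variable $e$ is replaced by an independent copy. If $\mathbb P\big(\sum_e(Z-Z^{(e)})^2>v^2\big)\le\pi$, then for $q\ge2$,*
$$\mathbb P\big(|Z-\mathbb EZ|>4q^{3/2}v\big)\le\exp(-q)+4NR\pi/v .$$

*Proof.* Let $\mathcal F_e$ be generated by the first $e$ variables. Then
$$Z-\mathbb EZ=\sum_e\mathbb E[Z-Z^{(e)}\mid\mathcal F_e].$$
Let $\mathcal A$ be the event that the sum of squares is at most $v^2$. Let $\mathcal A_e$ be the intersection of $\mathcal A$ with its image under swapping variable $e$ and its copy. Then $\mathbb P(\mathcal A_e^c)\le2\pi$.

The swap changes the sign of $(Z-Z^{(e)})\mathbb 1_{\mathcal A_e}$ and fixes $\mathcal F_{e-1}$. So $M_e=\mathbb E[(Z-Z^{(e)})\mathbb 1_{\mathcal A_e}\mid\mathcal F_e]$ is a martingale difference sequence.

We use two classical inequalities. The first is $\|\sum M_e\|_{L^q}\le q\|\sum M_e^2\|_{L^{q/2}}^{1/2}$ (Burkholder, 1988). The second is the dual of Doob's maximal inequality: $\|\sum\mathbb E[W_e\mid\mathcal F_e]\|_{L^s}\le s\|\sum W_e\|_{L^s}$ for $W_e\ge0$ and $s\ge1$. Apply them, with Jensen's inequality, to $W_e=(Z-Z^{(e)})^2\mathbb 1_{\mathcal A}$. This gives $\|\sum M_e\|_{L^q}\le q^{3/2}v$.

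By Markov's inequality, $|\sum M_e|\le3q^{3/2}v$ except with probability $\exp(-q)$. The remainder $Z-\mathbb EZ-\sum M_e$ has $L^1$ norm at most $4NR\pi$, so it exceeds $v$ with probability at most $4NR\pi/v$. ∎
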